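# Bootstrapping Kernel Regression With Heavy-Tailed Errors: Exact Conditions for Consistency and the Coverage of Confidence Bands

Claude

*Autonomous unpublished manuscript*

The residual bootstrap for a kernel regression estimator is studied without assuming a finite error variance. The design is equally spaced, the curve has two continuous derivatives, and the bandwidth is of order $n^{-1/5}$. The errors are independent and identically distributed, with mean 0 and some moment beyond the first, and the pilot estimates of the curve and its bias are suitably consistent. A condition on the error distribution is found that is necessary and sufficient for consistency at a point, in Kolmogorov distance. A moment of order 5/3 is enough, and no method can manage with a lower order.

Simultaneous bands are then examined under a logarithmically stronger requirement on the pilots, which can be met when the second derivative is Hölder continuous. Among errors with finite variance, the bootstrap of the maximal deviation is consistent exactly when $P(|\varepsilon|>y)=o(y^{-5/2}\log^{5/4}y)$. Its failure costs little coverage. With any moment beyond 5/3, a band of nominal level $1-\alpha$ has asymptotic coverage between $1+\log(1-\alpha)$ and $1-\alpha$, and the lower value can occur.

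KEY WORDS: Infinite variance; Maximal deviation; Regression smoothing; Residual resampling.

## 1. INTRODUCTION

Resampling is attractive in nonparametric regression because it need not rest on a normal approximation. Its usual justification, however, shows that the estimator and its bootstrap copy have the same normal limit. This article asks for which error distributions the bootstrap actually works, and what happens to a confidence band when it does not.

Härdle and Bowman (1988, theorem 1) proved consistency at one point, in the Mallows metric, for errors with finite variance. Härdle and Marron (1991) treated several points at once, and Hall (1992) obtained higher-order expansions. Neumann and Polzehl (1998) and Claeskens and Van Keilegom (2003) constructed bands. The treatment of bias was advanced by Hall and Horowitz (2013) and by Cavaliere, Gonçalves, Nielsen, and Zanelli (2026), the latter under four moments. The bands of Cattaneo, Masini, and Underwood (2026) allow sub-Weibull errors. Much of this work covers more general designs than are considered here, but all of it assumes at least a variance. For bands with bandwidth of order $n^{-1/5}$, the classical strong approximation of partial sums (Major 1976) applies when a moment beyond 5/2 is finite.

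With heavier tails the smoother need not be asymptotically normal (Peng and Yao 2004), and experience in other problems is discouraging. The bootstrap of a mean fails under attraction to a nonnormal stable law (Athreya 1987), unless the resample size is reduced (Arcones and Giné 1989). Normal critical values for a heavy-tailed maximum can have error probability tending to 1 (Kock and Preinerstorfer 2023). A positive result is due to LePage and Podgórski (1996). They showed, without second moments, that permuting linear regression residuals recovers the law of contrasts given the unordered errors. That conditioning device is used below.

The model is as follows.

*Condition 1.* $Y_i=m(x_i)+\varepsilon_i$, with $x_i=(i-\frac12)/n$ and $m\in C^2[0,1]$. The errors are independent with a common nondegenerate distribution $F$. They have mean 0, and $E|\varepsilon_1|^p<\infty$ for some $p\in(1,2]$.

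The estimator is $\hat m(x;h)=(nh)^{-1}\sum_iK((x-x_i)/h)Y_i$.

*Condition 2.* $K$ is a Lipschitz, symmetric, compactly supported density with $\int u^2K(u)\,du=1$.

Section 2 characterizes consistency at a point. Section 3 gives the best possible moment assumption and rate. Section 4 treats bands, and Section 5 contains some discussion. Proofs are in the Appendix.

## 2. THE BOOTSTRAP WITHOUT A VARIANCE

Fix $0<\eta<\frac12$ and $0<c_1\le c_2$. Let $\mathcal T_n$ be a nonempty, nonrandom set of pairs $t=(x,h)$ with $\eta\le x\le1-\eta$ and $c_1\le n^{1/5}h\le c_2$. Put $N=n^{4/5}$ and $S_k=\varepsilon_1+\dots+\varepsilon_k$. The quantity of interest is

$$Z(t)=\sqrt{nh}\,\{\hat m(x;h)-m(x)\}=\sum_iw_i(t)\varepsilon_i+b(t).$$

Here $w_i(t)=(nh)^{-1/2}K((x-x_i)/h)$, and the bias term $b$ is uniformly bounded.

Given a pilot curve $\hat m_0$, center the $n$ residuals $Y_i-\hat m_0(x_i)$ at their mean, and draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ from them with replacement. Given an estimator $\hat m''$, put

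$$Z^*(t)=\sum_iw_i(t)\varepsilon_i^*+\hat b(t),\qquad \hat b(t)=\tfrac12\sqrt{nh}\,h^2\hat m''(x).$$

This is the Härdle–Bowman statistic, except that it is centered at the exact bootstrap mean and boundary residuals are retained. The pilots enter the theory only through

$$\rho_n=\sqrt{\log n}\,\max_i|\hat m_0(x_i)-m(x_i)|+\sup_{t\in\mathcal T_n}|\hat b(t)-b(t)|.$$

*Condition 3.* $\rho_n\to0$ in probability.

Ordinary kernel pilots suffice. Let $\hat m_0$ be the kernel average with bandwidth $g$ and weights normalized to sum to 1. Let $\hat m''(x)=n^{-1}l^{-3}\sum_iK_{(2)}((x-x_i)/l)Y_i$, where $K_{(2)}$ is Lipschitz and compactly supported, and its moments of orders 0, 1, 2 are 0, 0, 2. If $g$ and $l$ tend to 0 and are at least $n^{-1/5}$, Taylor's theorem and summation by parts give

$$\rho_n\le C\Big\{\sqrt{\log n}\Big(g+\frac{B_n}{ng}\Big)+\omega(l)+\frac{B_n}{nl^3}\Big\}.\tag{1}$$

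Here $\omega$ is the modulus of continuity of $m''$, and $B_n=1+\max_{k\le n}|S_k|$ has mean $O(n^{1/p})$. Thus $g=l=\exp(-\sqrt{\log n})$ satisfies Condition 3 for every $m$ and $F$ in Condition 1.

A measure of scale is needed in place of the variance. Define

$$\psi(y)=E\min\{(\varepsilon_1-\varepsilon_2)^2/y^2,\,1\},$$

and for large $k$ let $a(k)$ solve $k\psi(a(k))=1$. When $\mathcal T_n$ is a single pair, write $H$ for the distribution function of $Z$ and $\hat H$ for the bootstrap distribution function of $Z^*$. The supremum norm is denoted by $\|\cdot\|$.

**Theorem 1.** Let $\mathcal T_n$ be a single pair. Under Conditions 1–3, $\|\hat H-H\|\to0$ in probability if and only if

$$\frac{S_n}{n^{1/5}\,a(n^{4/5})}\to0\quad\text{in probability.}\tag{2}$$

No limiting distribution for $Z$ is required.

**Corollary 1.** Relation (2) holds if $E|\varepsilon_1|^{5/3}<\infty$. It also holds if $F$ is attracted to a stable law of any index in $(1,2]$. If the variance is finite, the convergence in Theorem 1 holds in the Mallows metric $d_2$ as well.

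The last assertion is the conclusion of Härdle and Bowman. Much heavier tails can be tolerated because only about $N$ of the $n$ resampled residuals enter $Z^*$, so the resample size is reduced automatically. The one remaining obstacle is the centering of the residuals. Relation (2) says that its effect is small relative to the local noise.

## 3. THE NUMBER OF MOMENTS REQUIRED

Let $\mathcal F(p,A)$ consist of the distributions with mean 0, $E|\varepsilon_1|^p\le A$, and $\psi(1)\ge1/A$. Put

$$r_n=n^{1/p-3/5}.$$

**Theorem 2.** Assume Conditions 1 and 2, and let $\mathcal T_n$ be a single pair.

(a) If $5/3<p\le2$, then $E\|\hat H-H\|\le C(r_n+E\rho_n)$, uniformly over $\mathcal F(p,A)$.

(b) For such $p$, and large $A$ and $n$, every estimator $\tilde H$ has $E\|\tilde H-H\|\ge cr_n$ for some constant $m\in[0,1]$ and some $F\in\mathcal F(p,A)$.

(c) No estimator satisfies $\|\tilde H-H\|\to0$ in probability for every constant $m$ and every $F$ having all moments of order less than 5/3.

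If $m''$ is Lipschitz, then (1) with $g=n^{-1/5}$ and $l=n^{-1/10}$ gives $E\rho_n=O(r_n)$. The bootstrap then attains the rate in (b) without knowledge of $p$.

## 4. CONFIDENCE BANDS

Let $T=\sup_{\mathcal T_n}|Z|$ and $T^*=\sup_{\mathcal T_n}|Z^*|$. Write $\hat G$ for the bootstrap distribution function of $T^*$ and $\hat c$ for its $1-\alpha$ quantile, where $0<\alpha<1$. The band $\hat m(x;h)\pm\hat c/\sqrt{nh}$ covers $m$ throughout $\mathcal T_n$ exactly when $T\le\hat c$. Call the band *full* if $\mathcal T_n=[\eta,1-\eta]\times\{h\}$.

*Condition 4.* $\rho_n\sqrt{\log n}\to0$ in probability.

By (1), the choice $g=l=\exp(-\sqrt{\log n})$ satisfies this whenever $m''$ is Hölder continuous.

**Theorem 3.** Assume Conditions 1, 2, and 4 and a finite error variance. For a full band, $\sup_u|\hat G(u)-P(T\le u)|\to0$ in probability if and only if

$$P(|\varepsilon_1|>y)=o\big(y^{-5/2}\log^{5/4}y\big)\qquad(y\to\infty).\tag{3}$$

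A finite variance therefore does not ensure consistency for the whole curve. Coverage is much more robust.

**Theorem 4.** Assume Conditions 1, 2, and 4. Suppose that $F$ has a finite moment of order greater than 5/3, or is attracted to a stable law of index in $(1,2]$.

(a) For every sequence $\mathcal T_n$,

$$1+\log(1-\alpha)\le\liminf_nP(T\le\hat c)\le\limsup_nP(T\le\hat c)\le1-\alpha.$$

(b) Let $F$ be symmetric with $P(|\varepsilon_1|>y)=y^{-\gamma}$ for $y\ge1$, where $2<\gamma<5/2$. If the band is full and $1+\log(1-\alpha)>2\eta$, its coverage tends to $1+\log(1-\alpha)$.

(c) If the residuals are instead drawn without replacement, the coverage tends to $1-\alpha$ for every sequence $\mathcal T_n$.

Under these assumptions a nominal 95% band has asymptotic coverage between 94.87% and 95%, whether or not the bootstrap is consistent. The set $\mathcal T_n$ may contain all admissible pairs. The lower bound then applies to any data-dependent local bandwidth $\hat h(x)$ in the permitted range.

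The logarithm has a simple origin. Suppose that one dominant error produces an exceedance with probability $q$. It occurs once in the data, so the coverage is $1-q$. It occurs a Poisson number of times in a resample, so the bootstrap reports $e^{-q}$. Part (a) shows that no other configuration of errors does worse.

## 5. DISCUSSION

Two thresholds emerge. Near 5/2 moments the bootstrap ceases to estimate the law of the maximal deviation, but its bands retain almost all of their coverage. Below 5/3 moments no method is generally consistent even at a point, although regularity of the tails, as in stable attraction, can replace the moment assumption.

Identical distribution of the errors is used throughout, and heteroscedastic models are not covered. The results on bands ask slightly more of the bias estimate than Theorem 1 does. They also concern calibration alone: heavy tails make a linear smoother inaccurate, and its bands are correspondingly wide.

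## APPENDIX: PROOFS

Positive constants $c$ and $C$ may change from line to line, and $n$ is large. A *run* is a set of consecutive positions. For each $t$ the weights lie in $[0,CN^{-1/2}]$, vanish outside a supporting run of length $CN$, and exceed $cN^{-1/2}$ on a run of length $cN$. Summation by parts gives

$$\Big|\sum_iw_i(t)z_i\Big|\le CN^{-1/2}\max_U\Big|\sum_{i\in U}z_i\Big|,\tag{A.1}$$

where $U$ ranges over the runs contained in the supporting run.

Convex functions of a sample sum have no larger mean without replacement than with it (Hoeffding 1963, theorem 4). Chernoff and Bernstein bounds therefore hold for both schemes. In particular, consider $k$ draws from a list bounded by $\tau$, with mean square at most $v$. Outside probability $n^{-6}$, their sum differs from its mean by at most

$$C\big(\sqrt{kv\log n}+\tau\log n\big).\tag{A.2}$$

Let $I_1,\dots,I_n$ be the resampled indices. Put $Z^o=\sum_iw_i\varepsilon_{I_i}+b$, $T^o=\sup|Z^o|$, and $s(t)=n^{-1}S_n\sum_iw_i(t)$. Apply (A.1) and (A.2) to the centered pilot errors. Under either scheme, with bootstrap probability at least $1-1/n$,

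$$\sup_t|Z^*(t)-Z^o(t)+s(t)|\le C\rho_n.\tag{A.3}$$

The inequality of von Bahr and Esseen (1965) states that $E|\sum e_i\varepsilon_i|^p\le2E|\varepsilon_1|^p\sum|e_i|^p$ for constants $e_i$. Since $\sum_iw_i\asymp\sqrt N$, it gives $E\sup|s|\le Cr_n$. With Doob's inequality it also gives $EB_n=O(n^{1/p})$.

### Proof of Theorem 1 and Corollary 1

Esseen (1968) showed that a sum of independent variables gives any interval of length $\delta$ probability at most $C\{\sum_iE\min(\tilde X_i^2/\delta^2,1)\}^{-1/2}$, where the $\tilde X_i$ are the symmetrized summands. Hence $Q(\delta)=\sup_uP(u\le Z\le u+\delta)$ is at most $C\{N\psi(\delta\sqrt N)\}^{-1/2}$. Because $y^2\psi(y)$ is nondecreasing,

$$Q\big(a(N/M)/\sqrt N\big)\le CM^{-1/2},\qquad Q(\delta)\le C(\delta+N^{-1/2}).\tag{A.4}$$

The second constant depends on $F$ only through a lower bound for $\psi(1)$.

**Lemma 1.** The bootstrap distribution function $H^o$ of $Z^o$ satisfies $E\|H^o-H\|=O(n^{-1/15})$. Also, $E\|H^o-H\|\le Cr_n$ uniformly over $\mathcal F(p,A)$.

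*Proof.* We condition on ties, as did Bickel, Götze, and van Zwet (1997). For $i$ in the supporting run $W$, let $\phi(i)$ be the first position in $W$ carrying the index $I_i$. Define $e_k$ by $w_k+e_k=\sum_{\phi(i)=k}w_i$, so that $\sum e_k=0$. Let $R$ count the ordered pairs of distinct tied positions. Then $ER\le Cn^{3/5}$, at most $R$ of the $e_k$ are nonzero, and $\sum|e_k|^q\le CRN^{-q/2}$ for $1\le q\le2$.

Given $\phi$ and the data, $Z^o$ is distributed as $\sum_k(w_k+e_k)\varepsilon_{\pi(k)}+b$ for a uniform permutation $\pi$. Let $H_\phi$ be the distribution function of $Z+\sum e_k\varepsilon_k$ for fixed $\phi$. Each permutation supplies $\lfloor n/|W|\rfloor$ disjoint groups of errors, and hence that many independent observations from $H_\phi$. The conditional distribution function of $Z^o$ is the average over permutations of their empirical distribution functions. The Dvoretzky–Kiefer–Wolfowitz inequality, used as in Romano and Shaikh (2012), now gives

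$$E\|H^o-H\|\le Cn^{-1/10}+E\|H_\phi-H\|.$$

Let $\mu$ be a median of $F$. Weak symmetrization gives

$$E\min\{(\varepsilon_1-\mu)^2/y^2,1\}\le2\psi(y).\tag{A.5}$$

Truncate $\varepsilon_k-\mu$ at $y$. The truncated means cancel because $\sum e_k=0$, so Chebyshev's inequality yields $P(|\sum e_k\varepsilon_k|>y/\sqrt N\mid\phi)\le CR\psi(y)$. With $y=a(N/M)$ we obtain

$$E\|H_\phi-H\|\le C(Mn^{-1/5}+M^{-1/2}).$$

The choice $M=n^{2/15}$ proves the first assertion.

For the second, condition on the errors for which $e_k\ne0$. Unless $R$ exceeds a small multiple of $N$, which has probability $O(n^{-1/5})$, the remaining sum obeys the second bound in (A.4). The von Bahr–Esseen inequality then gives $\|H_\phi-H\|\le CN^{-1/2}(1+R^{1/p})$. This has mean $O(n^{3/(5p)-2/5})$. For $p\le2$, both that quantity and $n^{-1/10}$ are $O(r_n)$. ∎

By (A.3) and (A.4),

$$\sup_u|\hat H(u)-H(u+s)|\le\|H^o-H\|+C(\rho_n+N^{-1/2}).\tag{A.6}$$

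Consistency is thus equivalent to $\sup_u|H(u+s)-H(u)|\to0$ in probability. Relation (2) is equivalent to $\sqrt Ns=o_p(a(N))$.

Assume (2), and fix an integer $M\ge2$. Split $S_n$ into $M^2$ sums of nearly equal lengths $n_j$. Then $n_j^{4/5}\le N/M$, and applying (2) to each sum gives $\sqrt Ns=o_p(a(N/M))$. By (A.4), $Q(|s|)\le CM^{-1/2}$ with probability tending to 1. Since $M$ is arbitrary, consistency follows.

Conversely, put $y=a(N)$. By (A.5), the event that $|\varepsilon_i-\mu|\le y$ throughout $W$ has probability at least $(1-2/N)^{CN}\ge c$. Given this event, $Z$ has variance at most $Cy^2/N$. So $H$ gives mass at least $c$ to an interval of length $Cy/\sqrt N$. Subdividing that interval shows that, for each $\nu>0$, $\sup_u|H(u+s)-H(u)|$ is bounded away from 0 when $|s|\ge\nu y/\sqrt N$. Consistency therefore implies (2).

For the corollary, note that $a(N)\ge c\sqrt N$. A moment of order 5/3 gives $S_n=o(n^{3/5})$ almost surely, by the Marcinkiewicz–Zygmund law, and (2) follows. Under stable attraction with index $\gamma$, we have $a(k)=k^{1/\gamma+o(1)}$ and $S_n=O_p(n^{1/p})$ for all $1<p<\gamma$. Then (2) follows from $1/\gamma<1/5+4/(5\gamma)$.

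If the variance $\sigma^2$ is finite, $Z-b$ is asymptotically $N(0,\sigma^2\int K^2)$. By Theorem 1, so is $Z^*-b$, in probability. Both second moments converge to $\sigma^2\int K^2$. Weak convergence together with convergence of second moments is convergence in $d_2$ (Bickel and Freedman 1981, lemma 8.3). ∎

### Proof of Theorem 2

Part (a) follows from Lemma 1, (A.4), (A.6), and $E|s|\le Cr_n$. The lower bounds hide mass far in the tail, an idea of Bahadur and Savage (1956).

For (b), let the $Y_i$ be either standard normal, or standard normal contaminated by an atom of mass $1/(2n)$ at $n^{1/p}$. The means are 0 and $n^{1/p-1}/2$, and both centered laws belong to $\mathcal F(p,A)$ for large $A$. The laws of the two samples are within total variation distance $\frac12$. The supporting run is uncontaminated with probability $1-O(n^{-1/5})$. Up to that error, the two functions $H$ are translates of one normal distribution function by an amount of order $r_n$. They differ by at least $cr_n$, and the two-point testing bound proves (b).

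For (c), suppose that $\tilde H$ is consistent as stated. Let $P_0$ be uniform on $[0,1]$. Obtain $P_k$ by mixing $P_{k-1}$ with an atom of weight $2^{-k}/n_k$ at $n_k^{3/5}\log^3n_k$. Since $P_{k-1}$ has bounded support, $n_k>n_{k-1}$ can be chosen so large that both of the following hold.

- The mean of $P_k$ exceeds that of $P_{k-1}$ by at least $n_k^{-2/5}\log^2n_k$.
- For $n_k$ observations from $P_{k-1}$, both $Z\le\log n_k$ and $\tilde H(-\log n_k)\le\frac14$ with probability at least $1-1/k$.

The limit $P_\infty$ has all moments of order below 5/3, and its mean is the limit of the increasing means. Samples of size $n_k$ from $P_\infty$ and $P_{k-1}$ are within total variation distance $2^{1-k}$. Centering at the larger mean lowers $Z$ by at least $c\log^2n_k$. Under $P_\infty$, therefore, $H(-\log n_k)\to1$, whereas $\tilde H(-\log n_k)\le\frac14$ with probability tending to 1. This is a contradiction. ∎

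### Proof of Theorem 3

The following two lemmas are also used for Theorem 4.

**Lemma 2.** Let $X(t)=\sum_{i\le n}f_i(t)\xi_i$, where the $\xi_i$ are independent, centered, and bounded by 1. Suppose that $|f_i|\le\beta$, that each $f_i$ has Lipschitz constant at most $n$, that $c\le\operatorname{var}X(t)\le C$, and that $\beta^2\log^7n\to0$. Then, uniformly over $\mathcal T_n$ and bounded functions $f$:

(i) $\sup|X+f|$ falls in any interval of length $\delta$ with probability at most $C\delta\sqrt{\log n}+o(1)$;

(ii) its distribution function changes uniformly by $o(1)$ when the $\xi_i$ are replaced by centered normal variables with the same variances.

*Proof.* Partition $\mathcal T_n$ into at most $n^8$ cells of diameter at most $n^{-4}$, with representatives $t_k$. The supremum is within $n^{-2}\max_i|\xi_i|$ of

$$\max_{k,\pm}\Big\{\pm X(t_k)+\sup_{\text{cell }k}(\pm f)\Big\}.$$

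The events that this maximum is at most $u$ are rectangles in the vector $(\pm X(t_k))$. By Chernozhukov, Chetverikov, and Kato (2017, proposition 2.1), all rectangle probabilities are within $C(\beta^2\log^7n)^{1/6}$ of their Gaussian counterparts. Nazarov's inequality (their lemma A.1) concerns a $d$-dimensional Gaussian vector with variances at least $c$. It states that raising all upper limits by $\delta$ increases the joint distribution function by at most $C\delta\sqrt{\log d}$. Both assertions follow. ∎

**Lemma 3.** Let the variance be finite and let $y=y_n\ge\sqrt N$. Call an error *giant* if its modulus exceeds $y/\log^5n$, and suppose that $nP(\varepsilon_1\text{ is giant})\le\log^{20}n$. With probability tending to 1, the data have the following property under both sampling schemes. For each run $W$ of length $O(N\log n)$, outside conditional probability $n^{-1/3}$:

(i) at most one draw in $W$ is giant;

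(ii) the other draws and $b$ together contribute at most $C\sqrt{\log n}+o(y/\sqrt N)$, in modulus, to every $Z^o(t)$ supported in $W$.

*Proof.* With probability tending to 1 there are at most $\log^{21}n$ giants. Two giant draws in $W$ then have probability $O(n^{-2/5}\log^{44}n)$. Replace the giants by 0. By the Cauchy–Schwarz and Chebyshev inequalities and the law of large numbers, with probability tending to 1 the resulting list has mean $O(n^{-9/20})$ and mean square at most $2\sigma^2$. Apply (A.1) and (A.2). ∎

Every supporting run lies in one of $O(n^{1/5})$ runs of length $O(N)$. So (i) and (ii) hold for all supporting runs together, with conditional probability tending to 1. Write $\bar F(y)=P(|\varepsilon_1|>y)$ and $\kappa=(nh)^{-1/2}\max K$.

*Sufficiency.* Take $y=\sqrt{N\log n}$. By (3), $n\bar F(\nu y)\to0$ for every $\nu>0$, the hypothesis of Lemma 3 holds, and $E|\varepsilon_1|^{9/4}<\infty$. Consider either the errors themselves or, on data events of probability tending to 1, the draws $\varepsilon_{I_i}$. Each is an independent, identically distributed sequence with the following properties.

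- Its largest modulus is $o_p(y)$.
- It has $O_p(\log^{21}n)$ giants, and with probability tending to 1 no two share a supporting run.
- A term conditioned not to be giant has mean $O(n^{-9/20})$ and variance $\sigma^2+O(n^{-1/12})$.

The variance assertion uses the moment of order 9/4 and the Marcinkiewicz–Zygmund law for $\varepsilon_i^2$.

Replace each giant by an independent term conditioned not to be giant. The new sequence is independent of the positions of the giants. Let $T'$ be its maximal deviation, and let $T''$ be the maximal deviation for $N(0,\sigma^2)$ errors. Lemma 2, with $\beta=C\log^{-9/2}n$, shows that their laws are at Kolmogorov distance $o(1)$. Here the discrepancies in mean and variance are harmless, since they move the supremum by $O_p(n^{-1/20})$. There are $cn^{1/5}$ points with disjoint supporting runs, so $T''$, and hence $T'$, exceeds $c\sqrt{\log n}$ with probability tending to 1.

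On a run of length $CN$, the maximal form of Bernstein's inequality bounds the partial sums of the new sequence by $\nu y$, outside probability $2n^{-c\nu^2}$. Apply this around each giant. By (A.1), the process is uniformly $o_p(\sqrt{\log n})$ at all points affected by a giant, both before and after the replacement. Hence the replacement leaves the supremum unchanged with probability tending to 1.

The laws of $T$ and $T^o$ are thus both close to that of $T''$. By (A.3), Condition 4, and Lemma 2(i), so is the law of $T^*$.

*Necessity.* If (3) fails, there are $y'\to\infty$ with $\bar F(y')\ge c\,y'^{-5/2}\log^{5/4}y'$. Choose $y\le y'$ at which $z^3\bar F(z)$ is at least half its supremum over $[0,y']$. Then $y\to\infty$ and $\bar F(y)\ge cy^{-5/2}\log^{5/4}y$. For a small constant $\nu$, consider the sample sizes $n=\lfloor\nu/\bar F(y)\rfloor$. They satisfy

$$N\log n\le C\nu^{4/5}y^2,\qquad n\bar F(z)\le2\nu(y/z)^3\quad(0<z\le y).$$

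For small $\nu$, Lemma 3 applies and its bound (ii) is less than $\kappa y/12$.

With probability at least $1-128\nu$, no error exceeds $y/4$ in modulus. Then $T^o\le\kappa y/3$ with conditional probability tending to 1.

With probability tending to $1-e^{-\nu}$, some error exceeds $y$ in modulus. It is drawn at some $x_i\in[\eta+Ch,1-\eta-Ch]$ with conditional probability tending to $1-e^{-(1-2\eta)}$. In that case Lemma 3 gives $T^o\ge2\kappa y/3$, outside a negligible event.

By (A.3), $\hat G(\kappa y/2)$ is $1-o_p(1)$ on the first data event and at most $e^{-(1-2\eta)}+o_p(1)$ on the second. Both events have probability bounded away from 0, so $\hat G(\kappa y/2)$ cannot approach any nonrandom sequence. ∎

### Proof of Theorem 4

Let $G$ be the conditional distribution function of $T$ given the unordered errors. It is also the distribution function of $T^o$ under sampling without replacement. Let $G^o$ be that of $T^o$ under sampling with replacement.

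Put $\lambda=\sqrt Nr_n$ and $v=E[(\varepsilon_1-\varepsilon_2)^2;\,|\varepsilon_1-\varepsilon_2|\le\lambda]$, so that $v\ge c$. We may choose $p$ so that $M=Nv/\lambda^2=v/r_n^2$ grows at least as a positive power of $n$. This is immediate if $p>5/3$. For a stable index $\gamma\le5/3$ we have $M=n^{4/5+\gamma/5-\gamma/p+o(1)}$, and it suffices to take $p$ close to $\gamma$.

**Lemma 4.** If $\delta_n=O(r_n\log^7n)+o(1/\sqrt{\log n})$, the largest mass that $G$ gives to an interval of length $\delta_n$ tends to 0 in probability. This holds simultaneously for all sets $\mathcal T_n$.

*Proof.* Pair position $i\le n'=\lfloor n/2\rfloor$ with $i+n'$. Let $D_i=D_{i+n'}$ equal $|\varepsilon_i-\varepsilon_{i+n'}|$ if this is at most $\lambda$, and 0 otherwise. Condition on the unordered pairs, on any unpaired error, and on the order within the pairs that differ by more than $\lambda$. This refines the conditioning in $G$, and leaves

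$$Z(t)=f(t)+\tfrac12\sum_{i\le n'}D_i\{w_i(t)-w_{i+n'}(t)\}\xi_i,$$

with $f$ fixed and the $\xi_i$ independent random signs. Paired positions never share a supporting run, so the conditional variance is $\frac14\sum_iD_i^2w_i(t)^2$.

By Chernoff's bound, outside probability $2ne^{-cM}$, the average of $D_i^2$ over every run of length $\lfloor cN\rfloor$ lies in $[v/2,2v]$. This event does not involve $\mathcal T_n$. On it, Lemma 2 applies to $Z/\sqrt v$ with $\beta=CM^{-1/2}$. It bounds the mass by $C\delta_n\sqrt{(\log n)/v}+o(1)=o(1)$. Averaging over the extra conditioning completes the proof. ∎

The main task is to prove that, uniformly in $u$,

$$G(u)-o_p(1)\le\hat G(u)\le e^{G(u)-1}+o_p(1).\tag{A.7}$$

Fix the errors in an event, of probability tending to 1, on which $\sum|\varepsilon_i|^p\le Cn$ and the mass in Lemma 4 is $o(1)$.

*Step 1: Separation into blocks.* Divide the $x$ axis into cells of length $Cn^{-1/5}$, so that nonadjacent cells involve disjoint positions. Delete every $\ell$th cell, where $\ell=\lceil\log n\rceil$. This changes $T^o$ only if the first maximizing cell is deleted. Averaging over the $\ell$ offsets gives one for which that probability is at most $2/\ell$ under both schemes.

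We may therefore replace $T^o$ by the maximum of $O(n^{1/5})$ block suprema $T_j$. These depend on disjoint runs $W_j$ of length at most $\theta n$, where $\theta=Cn^{-1/5}\log n$. Let $p_j(u)$ and $q_j(u)$ be the probabilities of $T_j>u$ without and with replacement, respectively. Put $\Pi(u)=\prod_j\{1-p_j(u)\}$.

Call an error *large* if its modulus exceeds $\tau=(n^{3/5}\log^6n)^{1/p}$, and *small* otherwise. There are $J\le Cn^{2/5}/\log^6n$ large errors. Outside probability $n^{-4}$, each $W_j$ receives at most $k_0=Cn^{1/5}/\log^5n$ large draws. Note that $J\theta^2+k_0\theta=O(\log^{-4}n)$.

The small errors have mean square at most $C\tau^{2-p}$, and $\theta^2n\le\tau^p$. Thus (A.2) gives the following fact.

(∗) Two sums, each of the same number $k\le C\theta^2n$ of draws without replacement from the small errors, differ by at most $C\tau\log n$ outside probability $2n^{-6}$. The same holds for the full list with the large errors replaced by 0.

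Put $\delta=C\tau N^{-1/2}\log n$ with $C$ large, so that $\delta=O(r_n\log^7n)$.

*Step 2: Comparison within a block.* We show that, uniformly in $j$ and $u$,

$$p_j(u+\delta)\le\{1+o(1)\}q_j(u)+n^{-1/4},\qquad q_j(u+\delta)\le\{1+o(1)\}p_j(u)+n^{-1/4}.\tag{A.8}$$

The *pattern* of a sample records which large errors occupy which positions of $W_j$. Let $L=|W_j|$, and write $(n)_L$ for a falling factorial. For a pattern with $k\le k_0$ entries and no repeated index, the ratio of its probabilities without and with replacement is

$$\frac{(n-J)_{L-k}/(n)_L}{(n-J)^{L-k}/n^L}=\exp\{O(k\theta+J\theta^2)\}=1+o(1).$$

Given the pattern, the other positions are filled with small errors. Couple the two fillings as follows. Take a sample $I'$ without replacement and, independently, the first-occurrence map $\phi$ of a sample with replacement. Then $I_i=I'_{\phi(i)}$ is a sample with replacement.

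Outside probability $n^{-4}$, at most $C\theta^2n$ positions have $\phi(i)\ne i$, and no index occurs more than 30 times. Classify these positions as second, third, …, thirtieth occurrences. Given $\phi$, fact (∗) applies to each class within each run. By (A.1), the coupled values of $T_j$ differ by at most $\delta$, outside probability $n^{-3}$. This proves the first inequality of (A.8). It also proves the second, once we show that under replacement

$$P(T_j>u,\text{ some large error is repeated in }W_j)\le o(1)q_j(u)+O(\theta^{3/2}).\tag{A.9}$$

Label the errors in decreasing order. Let $\mathcal A$ be the event that $Z^o$ exceeds $u$ somewhere in the block, and let $n_k$ count the positions in $W_j$ with $I_i\le k$. A repetition among the labels $k\le\theta^{-1/2}$ has probability at most $\theta^{3/2}$. Since the weights are nonnegative, lowering a label preserves $\mathcal A$. Hence, for $i\ne i'$,

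$$P(\mathcal A,\ I_i=I_{i'}=k)\le k^{-1}P(\mathcal A,\ I_i=k,\ I_{i'}\le k).$$

Sum over $i$, $i'$, and the labels $k>\theta^{-1/2}$ of large errors. The total is at most $E[1_{\mathcal A}\Sigma]$, where $\Sigma$ is the sum of $n_{I_i}/I_i$ over the positions carrying such labels.

Outside probability $n^{-4}$, we have $n_k\le C(1+k\theta)\log n$ for every $k$. The terms with $I_i\le1/\theta$ then contribute $O(\theta^{1/2}\log^2n)$ to $\Sigma$. When there are at most $k_0$ large draws, the other terms contribute $O(k_0\theta\log n)$. Both quantities are $o(1)$, and $\Sigma\le n^2$ always. Reversing the order of the labels deals with excursions below $-u$. This proves (A.9), and hence (A.8).

For $z_j\in[0,1]$ and $0<\nu<1$, thinning independent events shows that $\prod\{1-(1-\nu)z_j\}\le\prod(1-z_j)+\nu$. Under replacement the blocks are independent, and the terms $n^{-1/4}$ sum to $o(1)$. Therefore (A.8) yields

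$$\Pi(u-\delta)-o(1)\le G^o(u)\le\Pi(u+\delta)+o(1).\tag{A.10}$$

*Step 3: Dependence between blocks.* We next show that

$$G(u)-o(1)\le\Pi(u)\le e^{G(u)-1}+o(1).\tag{A.11}$$

The right inequality follows from $\Pi\le\exp(-\sum p_j)$ and the union bound $1-G\le\sum p_j+o(1)$. For the left, we use a coupling of the kind familiar in Poisson approximation (Barbour, Holst, and Janson 1992).

Start from a uniform arrangement of the errors, and fix $j$. Move the contents of $W_j$ to new positions by an independent uniform injection $\chi:W_j\to\{1,\dots,n\}$. Put the displaced errors, in order of position, into the vacancies in $W_j$. The new arrangement is uniform and is independent of the original contents of $W_j$.

Another run $W_i$ changes only on $W_i\cap\chi(W_j)$. Outside probability $n^{-4}$, these sets all have size at most $C\theta^2n$. Apply (∗) given $\chi$, and then (A.1). Outside probability $n^{-2}$, every $T_i$ with $i\neq j$ changes by at most $\delta$, unless a large error enters or leaves $W_i$.

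Let $V_j=\max_{i\le j}T_i$, with $V_0=-\infty$. If $V_{j-1}>u$ originally, select the first $i<j$ with $T_i>u$. Given an original arrangement with at most $k_0$ large errors in each block, a large error enters or leaves this $W_i$ with probability at most $2k_0\theta$. Consequently,

$$P(T_j>u,\ V_{j-1}>u)\le p_j(u)\{P(V_{j-1}>u-\delta)+2k_0\theta\}+2n^{-2}.$$

Lemma 4, applied to the first $j-1$ blocks, removes $\delta$ at a cost of $o(1)$ inside the braces. Thus, uniformly in $j$ and $u$,

$$P(V_j\le u)\le\{1-p_j(u)\}P(V_{j-1}\le u)+o(1)p_j(u)+2n^{-2}.$$

Iterating, and using $\sum_jp_j\prod_{i>j}(1-p_i)\le1$, proves (A.11).

By (A.3), $T^*$ and $T^o$ differ by $O_p(r_n)+o_p(1/\sqrt{\log n})$. Lemma 4 absorbs this displacement and $\delta$. So (A.10) and (A.11) give (A.7).

*Step 4: Coverage.* The largest jump of $G$ is $o_p(1)$, so $G(T)$ is asymptotically uniform. Evaluating (A.7) at $\hat c$ and just below it gives

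$$1+\log(1-\alpha)-o_p(1)\le G(\hat c)\le1-\alpha+o_p(1).$$

Part (a) follows, because

$$\{G(T)<G(\hat c)\}\subset\{T\le\hat c\}\subset\{G(T)\le G(\hat c)\}.$$

Without replacement, (A.3) and Lemma 4 give $\|\hat G-G\|=o_p(1)$ directly, which proves (c).

For (b), apply Lemma 3 with $y=n^{1/\gamma}$. Its bound (ii) is $o(\kappa y)$, since $\gamma<5/2$. Let $A_1>A_2$ be the two largest moduli of the errors. Both $A_2/y$ and $(A_1-A_2)/y$ converge in law to strictly positive variables. Put

$$u_1=\kappa(A_1+2A_2)/3,\qquad u_2=\kappa(2A_1+A_2)/3.$$

For $u\ge u_1$, outside conditional probability $n^{-1/3}$, the event $T_j>u$ requires the error of modulus $A_1$ to lie in $W_j$. Without replacement these requirements are mutually exclusive. Hence $\max_jp_j(u)=o_p(1)$ and $\sum_jp_j(u)=1-G(u)+o_p(1)$, so that $\Pi(u)=e^{G(u)-1}+o_p(1)$. By (A.10), (A.3), and Lemma 4,

$$\hat G(u)=e^{G(u)-1}+o_p(1)\quad\text{uniformly in }u\ge u_2.$$

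If the error of modulus $A_1$ is placed in $[\eta+Ch,1-\eta-Ch]$, Lemma 3 gives $T^o>u_2$ outside a negligible event. Thus $G(u_2)\le2\eta+o_p(1)$. The lower bound for $G(\hat c)$ now shows that $\hat c>u_2$ with probability tending to 1. Therefore $G(\hat c)\to1+\log(1-\alpha)$ in probability, which proves (b). ∎
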